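\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\FR}{\mathcal F}
\newcommand{\GR}{\mathcal G}
\newcommand{\HR}{\mathcal H}
\newcommand{\LR}{\mathcal L}
\newcommand{\MR}{\mathcal M}
\newcommand{\PR}{\mathcal P}
\newcommand{\AU}{\mathsf U}
\newcommand{\AV}{\mathsf V}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\bar d}
\newcommand{\pa}{\vskip4pt\noindent}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Remarks}[Theorem]{Remarks}

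\begin{document}

\title{The zero-sum game where only one player observes a Brownian motion: a short proof of the characterization of the limit value.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a zero-sum game whose running cost depends on a Brownian motion that only one player sees. The action sets are compact, the cost is bounded, continuous and Lipschitz in time and space, and Isaacs' condition holds. Gensbittel and Rainer showed that the values of the time discretizations converge, and that the limit is the largest bounded, continuous, convex subsolution, with zero terminal value, of a Hamilton-Jacobi equation on the space of probability measures. We give a short proof of both statements. It rests on one inequality, which bounds the truncated Wasserstein distance by finitely many conserved quantities of the heat flow.
\end{abstract}

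\noindent{\bf A.M.S. classification:} 91A05, 91A23, 49N70, 49L25

\section{Introduction.}

Let $(B_s)_{s\in[t,T]}$ be a Brownian motion in $\R^d$ whose initial law $m$ belongs to the set $\PR_2$ of probability measures with finite second moment. Two players choose actions $u_s$ and $v_s$ in compact sets, the first to minimize and the second to maximize
\[ \E\Big[\int_t^Tf(s,B_s,u_s,v_s)\,ds\Big].\]
Actions are public, but only player 1 sees $B$. We assume that $f$ is bounded, continuous and Lipschitz in $(s,x)$, and that the one-shot game with payoff $\int f(s,x,u,v)\,dm(x)$ has a value $H(s,m)$ in pure actions (Isaacs' condition).

Under these assumptions, Gensbittel and Rainer \cite{GR} obtained two results. First, if the game is played along a partition of $[t,T]$ whose mesh tends to zero, its value tends to
\begin{equation}\label{defV}
V(t,m)=\inf_{M\in\MR(t,m)}\E\Big[\int_t^TH(s,M_s)\,ds\Big],
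\end{equation}
where $\MR(t,m)$ consists of the measure-valued processes which have initial mean $m$ and follow the heat flow in conditional mean. Second, and this is their main theorem, $V$ is the largest bounded continuous function which is convex in $m$, vanishes at time $T$, and is a viscosity subsolution of
\begin{equation}\label{HJ}
\partial_tU(t,m)+\frac12\int_{\R^d}\mathrm{div}[D_mU](t,m,x)\,dm(x)+H(t,m)=0,\qquad (t,m)\in[0,T)\times\PR_2.
\end{equation}
We reprove both results under the same assumptions (Theorems \ref{limit} and \ref{main}).

Our tool is Lemma \ref{key}. The heat flow changes the second moment and the Fourier transform of a measure in an explicit way, so each of them yields conserved quantities. By a covering argument, finitely many of these control the truncated Wasserstein distance up to a small error. This one inequality has three uses.
\begin{itemize}
\item It provides an explicit test function showing that a subsolution satisfies the integrated form of \eqref{HJ} along the heat flow. In \cite{GR}, this step needs classical solutions for smooth Hamiltonians, a comparison lemma, a special terminal condition and a Stone-Weierstrass approximation of $H$. Here we neither solve an equation nor regularize $H$.
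\item It reduces the estimate on the variation of the beliefs of player 2 to the orthogonality of the increments of one bounded finite-dimensional martingale.
\item It gives Jensen's inequality on $\PR_2$.
\end{itemize}
We also need no splitting lemma and no compactness theorem for processes. As a consequence, two by-products of \cite{GR} are not recovered: the existence of a minimizer in \eqref{defV}, and the strategy of player 1 attached to a given process $M$. The continuity of $V$, which the arXiv version of \cite{GR} uses without giving a proof, is obtained by a sup-convolution.

The model descends from the repeated games of Aumann and Maschler \cite{AM} and from the differential games of Cardaliaguet \cite{C}. Formulas of type \eqref{defV} were found by Cardaliaguet and Rainer \cite{CR1,CR2} for a state that does not move, and by Cardaliaguet, Rainer, Rosenberg and Vieille \cite{CRRV} for a finite Markov chain. Related control problems have since been studied by Cox, K\"allblad, Larsson and Svaluto-Ferro \cite{CKLS} and by Gu and Zhang \cite{GZ}. We know of no proof of the two results above other than that of \cite{GR}.

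Several ingredients are borrowed. From \cite{GR} we keep the plan of passing through an inequality along the heat flow and then applying Jensen's inequality on a time grid, as well as the mixing and concatenation arguments of Proposition \ref{elem}. The reply of player 2 is that of \cite{AM}, as adapted in \cite{CRRV,GR}, and we pass between sums and integrals as in \cite[Section 4]{CRRV}. The convexity argument for the discrete values is classical (see \cite{Sorin}). Smooth substitutes for the Wasserstein distance have been built from moments by Burzoni, Ignazio, Reppen and Soner \cite{BIRS}, and from Fourier transforms by Soner and Yan \cite{SY} and by Bayraktar, Ekren and Zhang \cite{BEZ}. Lemma \ref{key} is a finite and flow-invariant variant of that idea, in the spirit of Ehrling's lemma. Finally, sup-convolutions and the link between viscosity inequalities and monotonicity along trajectories are standard in finite dimension \cite{BCD}.

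Section \ref{notations} contains the model and Lemma \ref{key}. Section \ref{alternative} studies \eqref{defV} and identifies it with the limit value. Section \ref{edp} proves the characterization. A reader interested only in the characterization of \eqref{defV} may skip Sections \ref{discrete} and \ref{prooflimit}.

\section{Model: notations and reminders.}\label{notations}

\subsection{Wasserstein space}

We write $m(\phi)=\int\phi\,dm$. For $p=1,2$, let $\PR_p$ be the set of probability measures on $\R^d$ with $|m|_p^p:=\int|x|^pdm(x)<\infty$. The Wasserstein distance $d_p(m,m')$ is the minimum of $\E[|X-X'|^p]^{1/p}$ over all couplings $(X,X')$ of $m$ and $m'$. Topological terms refer to $d_1$, also on $\PR_2$, unless $d_2$ is named. We set
\[ \bd=\min(d_1,2).\]
We use the following standard facts \cite{Villani}. The space $\PR_1$ is Polish, and $|m(\phi)-m'(\phi)|\le d_1(m,m')$ for $1$-Lipschitz $\phi$. The map $m\mapsto|m|_2$ is lower semicontinuous and $d_2$-continuous, and the sets $\{|m|_2\le R\}$ are compact.

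Expectations and conditional expectations of a random measure $\mu$ are taken against bounded continuous functions: $\E[\mu]=m$ means that $\E[\mu(\phi)]=m(\phi)$ for all $\phi\in C_b(\R^d)$.

\subsection{The heat flow and its conserved quantities}

Fix $T>0$, and let $Z$ be a standard Gaussian vector in $\R^d$. For $h\ge0$, set $P_h\phi(x)=\E[\phi(x+\sqrt hZ)]$ and $(P_hm)(\phi)=m(P_h\phi)$. Thus $P_hm$ is the law of $X+\sqrt hZ$, where $X$ has law $m$ and is independent of $Z$. This representation gives
\begin{equation}\label{heat}
d_1(P_hm,P_hm')\le d_1(m,m'),\qquad d_1(P_hm,m)\le d_2(P_hm,m)\le\sqrt{hd}.
\end{equation}
For $s\in[0,T]$ and $m\in\PR_2$, put
\[ \ell(s,m)=\log\big(2+|m|_2^2+(T-s)d\big)>0.\]
If $\E[\mu]=m\in\PR_2$, then $\E[|\mu|_2^2]=|m|_2^2$. Hence $\mu\in\PR_2$ almost surely and, the logarithm being concave,
\begin{equation}\label{logj}
\E[\ell(s,\mu)]\le\ell(s,m).
\end{equation}
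We also consider maps $G:[0,T]\times\R^d\to\mathbb C^n$ of the form
\begin{equation}\label{G}
G_s(x)=\Big(k_j\,e^{i\xi_j\cdot x+s|\xi_j|^2/2}\Big)_{1\le j\le n},\qquad k_j\in\N,\ \xi_j\in\R^d.
\end{equation}
Such a map is bounded, and so is each of its derivatives. Since $|P_hm|_2^2=|m|_2^2+hd$ and $P_hG_{s+h}=G_s$, we have, for $0\le s\le s+h\le T$,
\begin{equation}\label{conserved}
\ell(s+h,P_hm)=\ell(s,m),\qquad (P_hm)(G_{s+h})=m(G_s).
\end{equation}

\begin{Lemma}\label{key}
For every $\eps>0$ there is a map $G$ of the form \eqref{G} such that, for all $s\in[0,T]$ and $m,m'\in\PR_2$,
\[ \bd(m,m')\le\eps\,\ell(s,m)+\eps\,\ell(s,m')+|m(G_s)-m'(G_s)|^2.\]
\end{Lemma}

\begin{proof}
Let $A$ be the set of pairs with $\bd(m,m')\ge\eps\ell(T,m)+\eps\ell(T,m')$. Outside $A$ the inequality holds for any $G$, because $\ell(s,\cdot)\ge\ell(T,\cdot)$. The set $A$ is closed, and second moments are bounded on it since $\bd\le2$. So $A$ is compact. It does not meet the diagonal, and a measure $m$ is determined by its characteristic function $\widehat m$. Therefore the open sets
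\[ \big\{(m,m'):\ k^2|\widehat m(\xi)-\widehat{m'}(\xi)|^2>2\big\},\qquad k\in\N,\ \xi\in\R^d,\]
cover $A$. Define $G$ with the parameters $(k_j,\xi_j)$ of a finite subcover. As $e^{s|\xi_j|^2/2}\ge1$, we get $|m(G_s)-m'(G_s)|^2>2\ge\bd(m,m')$ on $A$.
\end{proof}

\subsection{The parameters of the game}\label{param}

{\bf Assumptions.} The following hypotheses, which are those of \cite{GR}, are in force in all statements below. The action sets $\AU$ and $\AV$ are compact metric spaces. The function $f:[0,T]\times\R^d\times\AU\times\AV\to\R$ is continuous and, for some constant $C$,
\[ |f|\le C,\qquad |f(t,x,u,v)-f(t',x',u,v)|\le C(|t-t'|+|x-x'|).\]
Writing $f(t,m,u,v)=\int f(t,x,u,v)\,dm(x)$, Isaacs' condition holds on $[0,T]\times\PR_2$:
\[ H(t,m):=\min_{u\in\AU}\max_{v\in\AV}f(t,m,u,v)=\max_{v\in\AV}\min_{u\in\AU}f(t,m,u,v).\]

\pa The first formula defines $H$ on $[0,T]\times\PR_1$ as well. We have
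\begin{equation}\label{HLip}
|H|\le C,\qquad |H(t,m)-H(t',m')|\le C\big(|t-t'|+\bd(m,m')\big),
\end{equation}
because each $f(\cdot,\cdot,u,v)$ satisfies these bounds. With $\omega(h)=C(h+\sqrt{hd})$, it follows from \eqref{heat} that
\begin{equation}\label{step}
\Big|\int_s^{s+h}H(r,P_{r-s}m)\,dr-hH(s,m)\Big|\le h\,\omega(h).
\end{equation}

\subsection{The discrete time game}\label{discrete}

For a partition $\pi=\{t=t_1<\dots<t_N=T\}$, let $h_q=t_{q+1}-t_q$ and $|\pi|=\max_qh_q$. Let $B$ be a Brownian motion on $[t,T]$ with initial law $m\in\PR_2$. At stage $q=1,\dots,N-1$, the players draw actions $u_q$ and $v_q$, simultaneously and independently, according to Borel transition probabilities. That of player 2 is a function of the past actions of both players. That of player 1 is a function of the past actions and of $B_{t_1},\dots,B_{t_q}$. The resulting behaviour strategies are denoted by $\sigma$ for player 1 and $\tau$ for player 2, and the payoff is
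\[ \gamma_\pi(m,\sigma,\tau)=\E\Big[\sum_{q=1}^{N-1}h_qf(t_q,B_{t_q},u_q,v_q)\Big].\]
As in \cite[Section 2.4]{GR}, we take as known the classical fact that this game with finitely many stages has a value:
\begin{equation}\label{minmax}
V_\pi(t,m)=\inf_\sigma\sup_\tau\gamma_\pi(m,\sigma,\tau)=\sup_\tau\inf_\sigma\gamma_\pi(m,\sigma,\tau).
\end{equation}
This fact is used only for Theorem \ref{limit}.

\section{An alternative formulation of the value function}\label{alternative}

For $(t,m)\in[0,T]\times\PR_2$, let $\MR(t,m)$ be the class of c\`adl\`ag $\PR_1$-valued processes $(M_s)_{s\in[t,T]}$, defined on any probability space, such that
\begin{itemize}
\item[$(i)$] $\E[M_t]=m$,
\item[$(ii)$] $\E[M_r\,|\,\FR^M_s]=P_{r-s}M_s$ for $t\le s\le r\le T$.
\end{itemize}
Here $\FR^M$ is the usual augmentation of the natural filtration of $M$. The function $V$ is defined by \eqref{defV}.

\begin{Remarks}\label{rem}\
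\begin{enumerate}
\item By $(i)$ and $(ii)$, $\E[M_s]=P_{s-t}m$. In particular $M_s\in\PR_2$ almost surely, for each $s$.
\item It is enough to check $(ii)$ for some filtration to which $M$ is adapted. Indeed, $(ii)$ says that the bounded right-continuous processes $(M_s(P_{r-s}\phi))_{s\in[t,r]}$, $\phi\in C_b(\R^d)$, are martingales. This property passes to the natural filtration of $M$, and then to its usual augmentation.
\item The path $s\mapsto H(s,M_s)$ is bounded and c\`adl\`ag, hence Riemann integrable. So, for partitions $\pi=\{t=t_1<\dots<t_N=T\}$ with steps $h_q$ and mesh $|\pi|$, dominated convergence gives
\begin{equation}\label{riemann}
J_\pi(M):=\E\Big[\sum_{q=1}^{N-1}h_qH(t_q,M_{t_q})\Big]\ \xrightarrow[|\pi|\to0]{}\ \E\Big[\int_t^TH(s,M_s)\,ds\Big].
\end{equation}
\end{enumerate}
\end{Remarks}

\pa We say that $U:[0,T]\times\PR_2\to\R$ satisfies the \emph{flow inequality} if
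\begin{equation}\label{flow}
U(t,m)\le\int_t^sH(r,P_{r-t}m)\,dr+U(s,P_{s-t}m)\qquad\text{for all }0\le t\le s\le T,\ m\in\PR_2.
\end{equation}
For $V$, it expresses that player 1 is free to reveal nothing between $t$ and $s$.

\begin{Proposition}\label{elem}
The function $V$ is bounded, vanishes at time $T$, is convex in $m$ and satisfies \eqref{flow}. Moreover $|V(t,m)-V(t',m)|\le C(T+1)|t-t'|$.
\end{Proposition}

\begin{proof}
Clearly $|V(t,m)|\le C(T-t)$. The other claims come from three operations on processes, for which we use point 2 of Remarks \ref{rem}.

\emph{Mixing.} Take $M^1\in\MR(t,m_1)$, $M^2\in\MR(t,m_2)$ and a random index $I$ with law $(\lambda,1-\lambda)$ on $\{1,2\}$, all independent. Then $M^I$ satisfies $(ii)$ for the filtration generated by $I,M^1,M^2$. So $M^I\in\MR(t,\lambda m_1+(1-\lambda)m_2)$, and its cost is the corresponding average of the two costs. This gives convexity.

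\emph{Concatenation.} Extend $M\in\MR(s,P_{s-t}m)$ by $M_r=P_{r-t}m$ for $r\in[t,s)$, with the trivial filtration before $s$. Since $\E[M_r]=P_{r-t}m$ for all $r\in[t,T]$, the extension belongs to $\MR(t,m)$. This gives \eqref{flow}.

\emph{Time shift.} Extend $M\in\MR(t,m)$ by $M_r=P_{r-T}M_T$ for $r>T$, which preserves $(ii)$. Then $(M_{r+t-t'})_{r\in[t',T]}\in\MR(t',m)$. By \eqref{HLip}, its cost differs from that of $M$ by at most $C(T+1)|t-t'|$.
\end{proof}

\pa The link between $V$ and the game is the following.

\begin{Theorem}[{\cite[Theorem 3.4]{GR}}]\label{limit}
Under the assumptions of Section \ref{param}, $\lim_{|\pi|\to0}V_\pi(t,m)=V(t,m)$ for every $(t,m)\in[0,T]\times\PR_2$.
\end{Theorem}

\pa It is proved in Section \ref{prooflimit}. The two preceding subsections serve for Section \ref{edp} as well.

\subsection{A verification lemma}

\begin{Lemma}\label{verif}
Let $\pi$ be a partition of $[t,T]$ and $\eta\ge0$. Let $U_1,\dots,U_N$ be bounded, continuous, convex functions on $\PR_2$ such that $U_N=0$ and
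\begin{equation}\label{onestep}
U_q(m)\le h_q\big(H(t_q,m)+\eta\big)+U_{q+1}(P_{h_q}m)\qquad\text{for all }q<N,\ m\in\PR_2.
\end{equation}
Then $U_1(m)\le J_\pi(M)+T\eta$ for all $m\in\PR_2$ and $M\in\MR(t,m)$.
\end{Lemma}

\begin{proof}
We first check Jensen's inequality: if $\E[\mu]=m\in\PR_2$, then $U_q(m)\le\E[U_q(\mu)]$. Let $\mu^n$ be the average of $n$ independent copies of $\mu$. For $\eps>0$, Lemma \ref{key} and \eqref{logj} give
\[ \E[\bd(\mu^n,m)]\le2\eps\,\ell(0,m)+\|G\|_\infty^2/n.\]
Hence $\mu^n\to m$ in probability, and $U_q(m)=\lim_n\E[U_q(\mu^n)]\le\E[U_q(\mu)]$ by convexity.

By $(i)$, this gives $U_1(m)\le\E[U_1(M_{t_1})]$. By $(ii)$, tested on a countable determining family of functions, the conditional law of $M_{t_{q+1}}$ given $M_{t_q}$ almost surely has mean $P_{h_q}M_{t_q}$. So \eqref{onestep} and Jensen's inequality yield
\[ \E[U_q(M_{t_q})]\le h_q\big(\E[H(t_q,M_{t_q})]+\eta\big)+\E[U_{q+1}(M_{t_{q+1}})].\]
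It remains to sum over $q$.
\end{proof}

\begin{Proposition}\label{maximal}
Let $U:[0,T]\times\PR_2\to\R$ be bounded, and convex and continuous in $m$. If $U(T,\cdot)=0$ and $U$ satisfies \eqref{flow}, then $U\le V$.
\end{Proposition}

\begin{proof}
By \eqref{step}, Lemma \ref{verif} applies to $U_q=U(t_q,\cdot)$ with $\eta=\omega(|\pi|)$. Let $|\pi|\to0$ using \eqref{riemann}, then take the infimum over $M$.
\end{proof}

\subsection{Continuity}

\begin{Proposition}\label{cont}
The map $V(t,\cdot)$ is $C(T-t)$-Lipschitz for $d_1$. Hence $V$ is continuous on $[0,T]\times\PR_2$.
\end{Proposition}

\begin{proof}
Set
\[ W(t,m)=\sup_{m'\in\PR_2}\big\{V(t,m')-C(T-t)\,d_1(m,m')\big\}.\]
This function is bounded and $C(T-t)$-Lipschitz in $m$, it vanishes at time $T$, and $W\ge V$. We show that it satisfies \eqref{flow} and is convex in $m$. Proposition \ref{maximal} then gives $W=V$, and joint continuity follows from Proposition \ref{elem}.

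Fix $m,m'\in\PR_2$ and put $\delta=d_1(m,m')$. By \eqref{flow} for $V$, then by \eqref{heat} and \eqref{HLip},
\begin{align*}
V(t,m')-C(T-t)\delta&\le\int_t^s\big(H(r,P_{r-t}m')-C\delta\big)dr+V(s,P_{s-t}m')-C(T-s)\delta\\
&\le\int_t^sH(r,P_{r-t}m)\,dr+W(s,P_{s-t}m).
\end{align*}
Next, let $m=\lambda_1m_1+\lambda_2m_2$ with $\lambda_i>0$ and $\lambda_1+\lambda_2=1$. Write a $d_1$-optimal coupling of $m$ and $m'$ as $m(dx)\kappa(x,dy)$, and let $m_i'$ be the second marginal of $m_i(dx)\kappa(x,dy)$. Then $m'=\sum_i\lambda_im_i'$, so that $m_i'\in\PR_2$, and $\sum_i\lambda_id_1(m_i,m_i')\le\delta$. Since $V$ is convex,
\[ V(t,m')-C(T-t)\delta\le\sum_i\lambda_i\big(V(t,m_i')-C(T-t)\,d_1(m_i,m_i')\big)\le\sum_i\lambda_iW(t,m_i).\]
We conclude by taking the supremum over $m'$ in both displays.
\end{proof}

\subsection{Proof of the alternative formulation}\label{prooflimit}

The next two propositions prove Theorem \ref{limit}.

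\begin{Proposition}
$\limsup_{|\pi|\to0}V_\pi(t,m)\le V(t,m)$.
\end{Proposition}

\begin{proof}
Let $U_q(m)$ be the value of the game played along $\{t_q<\dots<t_N\}$ with initial law $m$, and let $U_N=0$. These functions are bounded. We check the other hypotheses of Lemma \ref{verif} with $\eta=0$. The lemma then gives $V_\pi(t,m)\le J_\pi(M)$ for each $M\in\MR(t,m)$, and \eqref{riemann} concludes. The partition being arbitrary, it suffices to consider $q=1$.

Let player 1 play at stage 1 a fixed action $u$ with $\max_vf(t,m,u,v)=H(t,m)$, then forget this stage and use an $\eps$-optimal strategy for $U_2(P_{h_1}m)$. The action $v_1$ is independent of $B$. Conditionally on $v_1$, the remaining stages therefore form the game with initial law $P_{h_1}m$. Letting $\eps\to0$ gives \eqref{onestep}.

Now fix $\tau$ and set $w_\tau(x)=\inf_\sigma\gamma_\pi(\delta_x,\sigma,\tau)$. Given $\sigma$ and $y\in\R^d$, let $\sigma^y$ be the strategy which applies $\sigma$ to the path $y+B-B_t$. Under $(\sigma^y,\tau)$, the joint law of $B-B_t$ and of the actions does not depend on the starting point. Hence
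\[ |\gamma_\pi(\delta_x,\sigma^y,\tau)-\gamma_\pi(\delta_y,\sigma,\tau)|\le CT|x-y|,\]
and $w_\tau$ is $CT$-Lipschitz. We claim that $\inf_\sigma\gamma_\pi(m,\sigma,\tau)=m(w_\tau)$. Conditioning on $B_t$ gives the inequality $\ge$. For the converse, partition $\R^d$ into cubes $Q_j$ of diameter $\eps$, and pick $y_j\in Q_j$ and a strategy $\sigma_j$ which is $\eps$-optimal for $w_\tau(y_j)$. Playing $\sigma_j^{y_j}$ when $B_t\in Q_j$ costs at most $m(w_\tau)+(1+2CT)\eps$. This proves the claim. By \eqref{minmax}, $U_1(m)=\sup_\tau m(w_\tau)$, which is convex and $CT$-Lipschitz in $m$.
\end{proof}

\begin{Proposition}
$\liminf_{|\pi|\to0}V_\pi(t,m)\ge V(t,m)$.
\end{Proposition}

\begin{proof}
A continuous function on the product of a metric space and a compact metric space has a maximizer in the second variable which is Borel in the first \cite[Proposition 7.33]{BS}. By Isaacs' condition, there is thus a Borel map $v^*$ with $f(s,\nu,u,v^*(s,\nu))\ge H(s,\nu)$ for all $(s,\nu,u)\in[0,T]\times\PR_2\times\AU$.

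Fix $\sigma$. Let $\HR_q$ be the $\sigma$-field generated by the actions of stages $1,\dots,q$, with $\HR_0$ trivial. Let $\nu_q$ and $\mu_q$ be the conditional laws of $B_{t_q}$ given $\HR_{q-1}$ and $\HR_q$ respectively. As $\nu_q$ involves the strategy of player 2 only up to stage $q-1$, the rule $v_q=v^*(t_q,\nu_q)$ defines a strategy $\tau$ by induction. Conditioning on $\HR_q$, and using the Lipschitz bounds for $f$ and then for $H$, we obtain
\begin{equation}\label{stage}
\E[f(t_q,B_{t_q},u_q,v_q)]=\E[f(t_q,\mu_q,u_q,v_q)]\ge\E\big[H(t_q,\mu_q)-2C\,\bd(\mu_q,\nu_q)\big].
\end{equation}

For $s\in[t_q,t_{q+1})$, and for $s=T$ if $q=N-1$, set $\GR_s=\HR_q$ and $M_s=P_{s-t_q}\mu_q$. The increments of $B$ after any time $s$ are independent of $(B_s,\GR_s)$. So $M_s$ is the conditional law of $B_s$ given $\GR_s$, and $M$ satisfies $(ii)$ for $(\GR_s)$. Thus $M\in\MR(t,m)$, and by \eqref{step},
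\begin{equation}\label{interp}
\E\Big[\sum_qh_qH(t_q,\mu_q)\Big]\ge V(t,m)-T\omega(|\pi|).
\end{equation}

Let $\eps>0$ and take $G$ from Lemma \ref{key}. By the same independence and \eqref{conserved}, the bounded martingale $Y_q=\E[G_T(B_T)\,|\,\HR_q]$ satisfies $\mu_q(G_{t_q})=Y_q$ and $\nu_q(G_{t_q})=Y_{q-1}$. Both $\mu_q$ and $\nu_q$ have mean $P_{t_q-t}m$. Hence Lemma \ref{key}, \eqref{logj} and \eqref{conserved} give
\[ \E\Big[\sum_qh_q\,\bd(\mu_q,\nu_q)\Big]\le2\eps T\ell(t,m)+|\pi|\sum_q\E\big[|Y_q-Y_{q-1}|^2\big]\le2\eps T\ell(t,m)+|\pi|\,\|G\|_\infty^2.\]
We combine this with \eqref{stage} and \eqref{interp}. Since $\sigma$ was arbitrary,
\[ V_\pi(t,m)\ge V(t,m)-T\omega(|\pi|)-4C\eps T\ell(t,m)-2C|\pi|\,\|G\|_\infty^2.\]
The map $G$ does not depend on $\pi$. Let $|\pi|\to0$, then $\eps\to0$.
\end{proof}

\section{Characterization of the value function}\label{edp}

We use the derivatives of \cite{CDLL} in the form given in \cite{GR}. The derivative $\frac{\delta\varphi}{\delta m}(t,m,\cdot)$ of $\varphi:[0,T]\times\PR_2\to\R$ is a function with at most quadratic growth and zero mean under $m$ such that, for all $m'\in\PR_2$,
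\[ \lim_{\theta\searrow0}\frac{\varphi(t,(1-\theta)m+\theta m')-\varphi(t,m)}\theta=\int_{\R^d}\frac{\delta\varphi}{\delta m}(t,m,x)\,d(m'-m)(x).\]
One sets $D_m\varphi=D_x\frac{\delta\varphi}{\delta m}$. Equation \eqref{HJ} then reads $\LR U+H=0$, where
\[ \LR\varphi(t,m)=\partial_t\varphi(t,m)+\frac12\int_{\R^d}\Delta_x\frac{\delta\varphi}{\delta m}(t,m,x)\,dm(x).\]
A \emph{test function} is a map $\varphi:[0,T]\times\PR_2\to\R$ satisfying condition (A3) of \cite{GR}, namely:
\begin{itemize}
\item $\varphi$ is lower semicontinuous and $d_2$-continuous;
\item $\partial_t\varphi$, $\frac{\delta\varphi}{\delta m}$, $D_x\frac{\delta\varphi}{\delta m}$, $D_x^2\frac{\delta\varphi}{\delta m}$ exist and are jointly continuous on $[0,T)\times(\PR_2,d_2)\times\R^d$;
\item the last three are bounded by a constant times $1+|x|^2$.
\end{itemize}

\begin{Definition}
An upper semicontinuous map $U:[0,T]\times\PR_2\to\R$ is a subsolution of \eqref{HJ} if $\LR\varphi(t,m)+H(t,m)\ge0$ whenever $\varphi$ is a test function and $U-\varphi$ has a local maximum at $(t,m)\in[0,T)\times\PR_2$.
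\end{Definition}

\begin{Theorem}[{\cite[Theorem 4.4]{GR}}]\label{main}
Under the assumptions of Section \ref{param}, $V$ is a bounded continuous subsolution of \eqref{HJ}, convex in $m$, with $V(T,\cdot)=0$. Every function $U$ with these properties satisfies $U\le V$.
\end{Theorem}

\pa In view of Section \ref{alternative}, it remains to identify the subsolution property with the flow inequality. We first check that $\LR$ is the derivative along the heat flow, a chain rule which is also used in \cite{GR}.

\begin{Lemma}\label{chain}
For every test function $\varphi$ and $(t,m)\in[0,T)\times\PR_2$,
\[ \lim_{h\searrow0}\frac{\varphi(t+h,P_hm)-\varphi(t,m)}h=\LR\varphi(t,m).\]
\end{Lemma}

\begin{proof}
Let $0<h<T-t$. The definition of $\frac{\delta\varphi}{\delta m}$, applied towards each endpoint, shows that $\varphi(t+h,\cdot)$ is differentiable along the segment from $m$ to $P_hm$. By the mean value theorem and It\^o's formula, there is a point $m^h$ of this segment such that, with $g_h=\frac{\delta\varphi}{\delta m}(t+h,m^h,\cdot)$,
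\[ \varphi(t+h,P_hm)-\varphi(t+h,m)=m(P_hg_h-g_h)=\frac h2\int_0^1\E\big[\Delta g_h(X+\sqrt{rh}\,Z)\big]dr.\]
Here $X$ has law $m$ and is independent of $Z$. We have $d_2(m^h,m)\le d_2(P_hm,m)\to0$. So $\Delta g_h(X+\sqrt{rh}\,Z)$ tends to $\Delta_x\frac{\delta\varphi}{\delta m}(t,m,X)$, and it is dominated by a multiple of $1+|X|^2+|Z|^2$. We conclude by dominated convergence, since $\varphi(t+h,m)-\varphi(t,m)=h\,\partial_t\varphi(t,m)+o(h)$.
\end{proof}

\begin{Proposition}\label{equiv}
A bounded upper semicontinuous map $U:[0,T]\times\PR_2\to\R$ is a subsolution of \eqref{HJ} if and only if it satisfies \eqref{flow}.
\end{Proposition}

\begin{proof}
Suppose that \eqref{flow} holds and that $U-\varphi$ has a local maximum at $(t,m)$, with $t<T$. For small $h>0$,
\[ \varphi(t+h,P_hm)-\varphi(t,m)\ge U(t+h,P_hm)-U(t,m)\ge-\int_t^{t+h}H(r,P_{r-t}m)\,dr.\]
Dividing by $h$ and using Lemma \ref{chain}, we get $\LR\varphi(t,m)+H(t,m)\ge0$.

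\pa Conversely, let $U$ be a subsolution. Fix $0\le t_0<t_1\le T$ and $m_0\in\PR_2$, and write $p_s=P_{s-t_0}m_0$ for $s\ge t_0$.

\pa 1) \emph{The test function.} Let $K>C$ and $\eps>0$, and take $G$ from Lemma \ref{key}. On $[0,T]\times\PR_2$, set
\[ \Phi(s,m)=\eps\,\ell(s,m)+\eps\,\ell(t_0,m_0)+|m(G_s)-m_0(G_{t_0})|^2>0.\]
By \eqref{conserved}, $\Phi$ is constant along the heat flow. By \eqref{conserved} and Lemma \ref{key},
\begin{equation}\label{dom}
\Phi(s,m)\ge\bd(m,p_s)\qquad\text{for }s\ge t_0.
\end{equation}
Define a continuous function $a:[0,T]\to[-C,C]$ by $a(s)=C$ for $s\le t_0$ and $a(s)=\max\{H(s,p_s),\,C-(s-t_0)/\eps\}$ for $s\ge t_0$. Put
\[ \varphi(s,m)=\int_s^{t_1}a(r)\,dr+K(T+1-s)\,\Phi(s,m).\]
This map is lower semicontinuous, both $\varphi$ and $\partial_s\varphi$ are $d_2$-continuous, and
\[ \frac{\delta\Phi}{\delta m}(s,m,x)=\frac{\eps\,(|x|^2-|m|_2^2)}{2+|m|_2^2+(T-s)d}+2\,\mathrm{Re}\,\big\langle m(G_s)-m_0(G_{t_0}),\,G_s(x)-m(G_s)\big\rangle.\]
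So $\varphi$ is a test function. By Lemma \ref{chain}, on $[0,T)\times\PR_2$ we have
\begin{equation}\label{strict}
\LR\varphi(s,m)+H(s,m)=H(s,m)-a(s)-K\Phi(s,m)<0.
\end{equation}
Indeed, $H(s,m)-a(s)$ is at most $0$ if $s\le t_0$, and at most $C\,\bd(m,p_s)\le C\Phi(s,m)$ if $s\ge t_0$.

\pa 2) \emph{The maximum.} The function $U-\varphi$ is upper semicontinuous and tends to $-\infty$ as $|m|_2\to\infty$, uniformly in $s$. Its superlevel sets are therefore compact, and it attains its maximum over $[0,t_1]\times\PR_2$. A maximizer with $s<t_1$ would be a local maximum in $[0,T]\times\PR_2$, which \eqref{strict} excludes. So the maximum is attained at time $t_1$. Since $\Phi(t_0,m_0)=2\eps\ell(t_0,m_0)$, we deduce from \eqref{dom} that
\[ U(t_0,m_0)-\int_{t_0}^{t_1}a(r)\,dr-2\eps K(T+1)\,\ell(t_0,m_0)\le\sup_{m\in\PR_2}\big\{U(t_1,m)-K\,\bd(m,p_{t_1})\big\}.\]
As $\eps\to0$, the left-hand side tends to $U(t_0,m_0)-\int_{t_0}^{t_1}H(r,p_r)\,dr$. Then, as $K\to\infty$, the right-hand side tends to $U(t_1,p_{t_1})$, because $U$ is bounded and upper semicontinuous. This is \eqref{flow}.
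\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Propositions \ref{elem} and \ref{cont}, $V$ is bounded, continuous and convex in $m$, vanishes at time $T$ and satisfies \eqref{flow}. By Proposition \ref{equiv}, it is a subsolution. If $U$ has the properties listed in the theorem, it satisfies \eqref{flow} by Proposition \ref{equiv}, and so $U\le V$ by Proposition \ref{maximal}.
\end{proof}

\begin{Remark}
In \cite{GR}, the map $m\mapsto|m|_2^2$ also counts as a test function, although its derivative $|x|^2-|m|_2^2$ obeys the growth bound uniformly only on $d_2$-bounded sets. Theorem \ref{main} holds as well if the growth bounds are required only on such sets. Indeed, the proof of Lemma \ref{chain} needs no more than this, and the test function of Proposition \ref{equiv} belongs to both classes.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{AM} R.J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}, MIT Press, 1995.

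\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, 1997.

\bibitem{BEZ} E. Bayraktar, I. Ekren and X. Zhang, Comparison of viscosity solutions for a class of second order PDEs on the Wasserstein space, arXiv:2309.05040.

\bibitem{BS} D.P. Bertsekas and S.E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem{BIRS} M. Burzoni, V. Ignazio, A.M. Reppen and H.M. Soner, Viscosity solutions for controlled McKean-Vlasov jump-diffusions, arXiv:1909.12337.

\bibitem{C} P. Cardaliaguet, Differential games with asymmetric information, \emph{SIAM J. Control Optim.} 46 (2007).

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.

\bibitem{CR1} P. Cardaliaguet and C. Rainer, On a continuous-time game with incomplete information, \emph{Math. Oper. Res.} 34 (2009).

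\bibitem{CR2} P. Cardaliaguet and C. Rainer, Games with incomplete information in continuous time and for continuous types, arXiv:1202.4845.

\bibitem{CRRV} P. Cardaliaguet, C. Rainer, D. Rosenberg and N. Vieille, Markov games with frequent actions and incomplete information, arXiv:1307.3365.

\bibitem{CKLS} A.M.G. Cox, S. K\"allblad, M. Larsson and S. Svaluto-Ferro, Controlled measure-valued martingales: a viscosity solution approach, arXiv:2109.00064.

\bibitem{GR} F. Gensbittel and C. Rainer, A two-player zero-sum game where only one player observes a Brownian motion, \emph{Dyn. Games Appl.} 8 (2018), 280--314. Section and theorem numbers refer to arXiv:1610.02955.

\bibitem{GZ} Z. Gu and J. Zhang, On information controls, arXiv:2602.07318.

\bibitem{SY} H.M. Soner and Q. Yan, Viscosity solutions for McKean-Vlasov control on a torus, \emph{SIAM J. Control Optim.} 62 (2024).

\bibitem{Sorin} S. Sorin, \emph{A First Course on Zero-Sum Repeated Games}, Springer, 2002.

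\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}

\end{document}
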